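# Quota Rules with Abstentions: A Corrected Characterization with a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits Christoff and Grossi's four-part characterization of quota rules and majority in binary aggregation with abstentions. The theorem cannot be proved as published: its first two claims fail already for two agents. We correct both, assuming that the integrity constraint settles no issue by itself. The first claim needs a reinforcement axiom, and then follows from the subtraction step of Euclid's algorithm. The second holds, for two or more agents, exactly on agendas that satisfy a connectivity condition. The other two claims hold in their intended reading. In particular, a direct argument shows that majority is the unique most decisive aggregator among the anonymous, independent, monotonic and unbiased ones.

## 1 Introduction

A quota rule accepts an issue when a large enough share of the votes cast is in favor, rejects it when a large enough share is against, and abstains otherwise. Such rules matter for liquid democracy, where agents caught in a delegation cycle in effect abstain. Christoff and Grossi [3, Theorem 1] state a characterization of these rules, and of majority among them, and use it to justify majority voting with delegable proxies.

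Our aim is a simple proof of that theorem. A proof of the full published statement is impossible, because two of its implications are false. We give counterexamples, add to each of these implications a hypothesis that is necessary as well as sufficient, and prove the resulting theorem from the definitions.

**Context.** The axiomatic study of majority starts with May [7], whose symmetry argument we reuse. Quota rules in judgment aggregation were studied by Dietrich and List [4], and Terzopoulou [9] characterized several classes of them for incomplete judgments. Describing anonymous monotonic rules through vote counts is standard: see Fishburn [5], Llamazares [6], and Basile, Rao and Bhaskara Rao [1]. It is well known in that literature that such rules need not be proportional, and our first counterexample is a familiar rule. The axiom we add is a variant of the reinforcement condition that Smith [8] and Young [10] use for variable electorates. Here the electorate is fixed, so profiles cannot be replicated at will, and we subtract them instead (Lemma 2). We are not aware of an earlier statement of that lemma, or of an argument for the theorem of [3] other than the one given there and in the report [2].

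**Outline.** Section 2 fixes the framework. Section 3 presents the counterexamples and the corrected theorem. Section 4 concludes. The proofs, which use no external results, are collected at the end.

## 2 Binary Aggregation

We work in the framework of [3]. The only additional conditions are linked agendas and reinforcement.

### 2.1 Opinions and Opinion Profiles

A *BA structure* consists of a set $N$ of $n\ge1$ agents, a finite non-empty set $\mathbf P$ of issues, and a propositional constraint $\gamma$ over $\mathbf P$. An *opinion* maps each issue to $\mathbf 1$ (accept), $\mathbf 0$ (reject) or $\ast$ (abstain). We order these values by
$$\mathbf 0<\ast<\mathbf 1 .$$
An *individual opinion* must be consistent and closed: the literals it endorses are satisfiable together with $\gamma$, and include every literal that they entail together with $\gamma$. A *profile* $\mathbf O=(O_1,\dots,O_n)$ lists one individual opinion per agent. The sets of agents accepting and rejecting $p$ are written $\mathbf O(p)$ and $\mathbf O(\neg p)$.

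We assume throughout that every issue $p$ is *contingent*, that is, both $\gamma\wedge p$ and $\gamma\wedge\neg p$ are satisfiable (see Remark 2). A model of $\gamma\wedge p$, a model of $\gamma\wedge\neg p$, and abstention on all issues are then individual opinions. So every distribution of votes on $p$ occurs in a profile built from these three.

The *tally* of $p$ in $\mathbf O$ is the pair $(|\mathbf O(p)|,|\mathbf O(\neg p)|)$. It ranges over
$$T=\{(a,b)\in\mathbb Z^2 : a,b\ge0,\ a+b\le n\}.$$
The *share* of a non-zero tally is $s(a,b)=a/(a+b)$.

### 2.2 Aggregators

An *aggregator* $F$ maps profiles to opinions, which need not be consistent or closed. On an issue with tally $(a,b)$, the majority rule $\mathsf{maj}$ returns $\mathbf 1$ if $a>b$, $\mathbf 0$ if $a<b$, and $\ast$ if $a=b$.

**Definition 1 (Quota rules).** $F$ is a *quota rule* if for each issue $p$ there are rationals $q_{\mathbf 1}(p),q_{\mathbf 0}(p)\in(0,1]$ with $q_{\mathbf 1}(p)+q_{\mathbf 0}(p)>1$ such that, when $p$ has tally $(a,b)$,
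$$
F(\mathbf O)(p)=\begin{cases}
\mathbf 1&\text{if } a+b>0 \text{ and } a\ge q_{\mathbf 1}(p)(a+b),\\
\mathbf 0&\text{if } a+b>0 \text{ and } b\ge q_{\mathbf 0}(p)(a+b),\\
\ast&\text{otherwise.}
\end{cases}
$$
The rule is *uniform* if the quotas can be chosen independent of $p$, and *symmetric* if they can be chosen with $q_{\mathbf 1}=q_{\mathbf 0}$.

In [3] the thresholds are rounded up, which changes nothing since $a$ and $b$ are integers. At the tally $(0,0)$ the formula of [3] prescribes both $\mathbf 1$ and $\mathbf 0$. We use $\ast$, the only choice that makes majority a quota rule.

### 2.3 Properties of Agendas and Aggregators

**Definition 2 (Linked agenda).** Issues $p$ and $r$ are *adjacent* if both $\gamma\wedge p\wedge r$ and $\gamma\wedge\neg p\wedge\neg r$ are satisfiable. The agenda is *linked* if the resulting graph on $\mathbf P$ is connected.

For instance, the agenda is linked when $\gamma=\top$.

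**Definition 3.** An aggregator $F$ is called as follows when the stated condition holds for all issues $p,r$:

- **anonymous:** permuting the agents leaves the output unchanged;
- **independent:** $F(\mathbf O)(p)$ depends only on $O_1(p),\dots,O_n(p)$;
- **monotonic:** if $\mathbf O,\mathbf O'$ differ at most in agent $i$'s opinion, $O_i(p)\ne\mathbf 1$ and $O'_i(p)\neq\mathbf 0$, then $F(\mathbf O)(p)\le F(\mathbf O')(p)$;
- **responsive:** $F$ accepts $p$ in some profile and rejects it in another;
- **neutral:** if $O_i(p)=O_i(r)$ for all $i$, then $F(\mathbf O)(p)=F(\mathbf O)(r)$;
- **unbiased:** if $\mathbf O(p)=\mathbf O'(\neg p)$ and $\mathbf O(\neg p)=\mathbf O'(p)$, then $F(\mathbf O)(p)=\mathbf 1$ iff $F(\mathbf O')(p)=\mathbf 0$.

The inequality in monotonicity combines the two clauses used in [3]. For unbiasedness we follow the verbal explanation in [3], which reverses all votes on $p$. The formula printed there omits the second equality. Without it majority would be biased, contrary to what [3] asserts: compare the votes $(\mathbf 1,\mathbf 0)$ and $(\mathbf 0,\ast)$.

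The *undecisiveness* $u(F)(p)$ is the number of profiles with $F(\mathbf O)(p)=\ast$. A member $F$ of a class of aggregators *minimizes undecisiveness* in that class if $u(F)(p)\le u(G)(p)$ for every member $G$ and every $p$.

**Definition 4 (Reinforcement).** $F$ is **reinforcing** if, for every issue $p$:

1. $F$ abstains on $p$ when all agents do;
2. if the agents voting on $p$ in $\mathbf O$ are disjoint from those voting on $p$ in $\mathbf O'$, and $\mathbf O''(p)=\mathbf O(p)\cup\mathbf O'(p)$ and $\mathbf O''(\neg p)=\mathbf O(\neg p)\cup\mathbf O'(\neg p)$, then $F(\mathbf O'')(p)$ lies weakly between $F(\mathbf O)(p)$ and $F(\mathbf O')(p)$.

That is, when two groups pool their votes, the outcome lies between those they obtain separately. All three profiles have the same set $N$ of agents.

## 3 Analysis and Correction

### 3.1 The Published Statement

Theorem 1 of [3] makes four claims for an arbitrary BA structure:

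1. the quota rules are the anonymous, independent, monotonic and responsive aggregators;
2. the uniform quota rules are the neutral quota rules;
3. the symmetric quota rules are the unbiased quota rules;
4. majority is the unique uniform symmetric quota rule minimizing undecisiveness.

The first two are false.

**Proposition 1.** *Let $n\ge2$ and let all issues be contingent.*

1. *The aggregator that returns $x\in\{\mathbf 0,\mathbf 1\}$ on an issue when all $n$ agents vote $x$, and abstains otherwise, is anonymous, independent, monotonic and responsive. It is not a quota rule.*
2. *If the agenda is not linked, as when $\mathbf P=\{p,r\}$ and $\gamma=(p\leftrightarrow\neg r)$, then some neutral quota rule is not uniform.*

The argument for Claim 1 in [3] starts from an accepted tally $(a,b)$ of least share and invokes monotonicity to reach all tallies of at least that share. But monotonicity only reaches tallies $(c,d)$ with $c\ge a$ and $d\le b$. The gap remains even if equal shares are required to give equal outcomes.

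**Example 1.** Let $n=5$, and modify majority so that it abstains at $(2,1)$ and $(1,2)$. The rule is still monotonic, because $(2,1)$ is the only tally with $a\le2$ and $b\ge1$ that majority accepts, and symmetrically for $(1,2)$. On non-zero tallies its outcome depends only on the share. Yet it accepts at share $3/5$ and abstains at share $2/3$, so it is not a quota rule. It violates reinforcement at $(3,2)=(2,1)+(1,1)$.

### 3.2 Tallies and Shares

We first translate the axioms into conditions on tallies.

**Lemma 1.** *Let all issues be contingent. An aggregator $F$ is anonymous and independent iff for each $p$ there is a map $f_p:T\to\{\mathbf 0,\ast,\mathbf 1\}$ that computes $F(\mathbf O)(p)$ from the tally of $p$. These maps are unique. Such an $F$ is monotonic, reinforcing, or unbiased iff every $f=f_p$ satisfies, respectively:*

- **(M)** *$f(a,b)\le f(c,d)$ whenever $a\le c$ and $b\ge d$;*
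- **(R)** *$f(0,0)=\ast$, and $f(v+w)$ lies weakly between $f(v)$ and $f(w)$ whenever $v,w,v+w\in T$;*
- **(U)** *$f(a,b)=\mathbf 1$ iff $f(b,a)=\mathbf 0$.*

So the four published axioms allow any maps that satisfy (M) and take both values $\mathbf 0$ and $\mathbf 1$. The next lemma supplies the missing step.

**Lemma 2.** *Let $f:T\to\{\mathbf 0,\ast,\mathbf 1\}$ satisfy (M) and (R). For non-zero tallies $v,w$, if $s(v)\le s(w)$ then $f(v)\le f(w)$.*

### 3.3 Characterization

**Theorem 1.** *Let $F$ be an aggregator for a BA structure whose issues are all contingent.*

1. *$F$ is a quota rule iff it is anonymous, independent, monotonic, responsive and reinforcing.*
2. *Every uniform quota rule is neutral. If the agenda is linked, every neutral quota rule is uniform.*
3. *A quota rule is symmetric iff it is unbiased.*
4. *Majority is the unique minimizer of undecisiveness among the uniform symmetric quota rules. It is also the unique minimizer among all anonymous, independent, monotonic and unbiased aggregators.*

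Neither correction asks for more than is needed. Every quota rule is reinforcing, so any condition that repairs Claim 1 must, together with the four published axioms, imply reinforcement. For $n\ge2$, Proposition 1 shows that the converse in Claim 2 fails on every agenda that is not linked.

**Remark 1.** The class over which undecisiveness is minimized is left implicit in [3]. It cannot be the class of all quota rules when $n\ge2$. The quotas $q_{\mathbf 1}=\frac12$, $q_{\mathbf 0}=\frac{n+1}{2n}$ give abstention only at $(0,0)$, whereas majority also abstains at $(1,1)$.

**Remark 2.** If a satisfiable $\gamma$ settles $p$, all agents cast the forced vote on $p$, and every quota rule returns it. No quota rule is then responsive, so Claim 1 requires contingency. For the statements about quota rules in Claims 2–4 the assumption costs nothing. Settled issues can be deleted, since all quota rules agree on them and satisfy every instance of neutrality and unbiasedness that involves them.

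## 4 Conclusions

The characterization of [3] is false as published, and holds for contingent issues once reinforcement is added to its first claim and a linked agenda to its second (Theorem 1). The one substantial step for quota rules is a descent on pairs of tallies (Lemma 2). The characterization of majority, which motivates the application to liquid democracy, needs neither addition. In [3] it passes through a lemma that determines the interval of optimal quotas. Here a single comparison of $(a,b)$ with $(b,a)$ replaces that computation and covers a larger class of aggregators.

## Proofs

**Proof of Proposition 1.**

*Claim 1.* Anonymity, independence and responsiveness are immediate. If $O_i(p)\ne\mathbf 1$ and $O_i'(p)\ne\mathbf 0$, then $F(\mathbf O)(p)\le\ast\le F(\mathbf O')(p)$, so the rule is monotonic. As $n\ge2$, it abstains at the tally $(1,0)$, where every quota rule accepts.

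*Claim 2.* Use the quotas $(q_{\mathbf 1},q_{\mathbf 0})=(\frac12,1)$ on one connected component of the adjacency graph, and $(1,1)$ on the others. The tally $(1,1)$ yields $\mathbf 1$ on the first component and $\ast$ elsewhere, so the rule is not uniform.

For neutrality, suppose that $O_i(p)=O_i(r)$ for all $i$. If these votes include both a $\mathbf 1$ and a $\mathbf 0$, then $p$ and $r$ are adjacent and have the same quotas. Otherwise their common tally has the form $(a,0)$ or $(0,b)$, where the outcome does not depend on the quotas. ∎

**Proof of Lemma 1.** Two profiles give $p$ the same tally iff they agree on $p$ after a permutation of the agents. This proves the first equivalence. Every distribution of votes on $p$ occurs (Section 2.1), so $f_p$ is unique, and (R) and (U) restate reinforcement and unbiasedness.

The changes considered in monotonicity never lower the number of acceptances or raise the number of rejections, so (M) implies monotonicity. Conversely, let $a\le c$ and $b\ge d$. Using the three opinions of Section 2.1, pass from $(a,b)$ to $(c,d)$ one agent at a time: first turn $b-d$ rejections into abstentions, then $c-a$ abstentions into acceptances. By monotonicity no step lowers the outcome. ∎

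**Proof of Lemma 2.** For non-zero $v=(a,b)$ and $w=(c,d)$, the inequality $s(v)\le s(w)$ means $ad-bc\le0$. Subtracting one of the two tallies from the other leaves $ad-bc$ unchanged.

Suppose the lemma fails. Choose non-zero $v,w$ with $ad-bc\le 0$ and $f(v)>f(w)$, and with $a+b+c+d$ least. Then $v\ne w$, and there are three cases.

- If $v\ge w$ coordinatewise, then $v-w$ is a non-zero tally. By (R), $f(v)$ lies between $f(v-w)$ and $f(w)$, so $f(v-w)\ge f(v)>f(w)$. Thus $(v-w,w)$ is a smaller counterexample.
- If $w\ge v$ coordinatewise, then likewise $f(w-v)\le f(w)<f(v)$. Thus $(v,w-v)$ is a smaller counterexample.
- Otherwise $a<c$ and $b>d$, since the alternative $a>c$, $b<d$ would give $ad>bc$. Then (M) yields $f(v)\le f(w)$.

Each case is a contradiction. ∎

**Proof of Theorem 1.** All aggregators in question are anonymous and independent, so we work with the maps $f_p$ of Lemma 1.

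*Claim 1.* Left-to-right. On non-zero tallies, a quota rule is a non-decreasing function of the share, with value $\mathbf 0$ at share $0$ and $\mathbf 1$ at share $1$. In particular it is responsive. The share is non-decreasing in $a$ and non-increasing in $b$, and $s(v+w)$ is a weighted average of $s(v)$ and $s(w)$. This gives (M) and (R) for non-zero tallies. For the zero tally, (R) is immediate, and (M) reads $f_p(0,b)\le\ast\le f_p(c,0)$, which holds.

Right-to-left. Set
$$
q_{\mathbf 1}(p)=\min\Big\{\frac a{a+b}: f_p(a,b)=\mathbf 1\Big\},\qquad
q_{\mathbf 0}(p)=\min\Big\{\frac b{a+b}: f_p(a,b)=\mathbf 0\Big\}.\tag{1}
$$
These rationals exist because $F$ is responsive and $f_p(0,0)=\ast$. By Lemma 2, a non-zero tally is accepted iff its share is at least $q_{\mathbf 1}(p)$, and rejected iff its share is at most $1-q_{\mathbf 0}(p)$. A tally attaining the first minimum is not rejected, so $q_{\mathbf 1}(p)+q_{\mathbf 0}(p)>1$. Both quotas are at most $1$, hence both are positive.

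*Claim 2.* In a uniform quota rule all $f_p$ coincide, so the rule is neutral. Conversely, let $F$ be a neutral quota rule and let $p,r$ be adjacent. Take a model of $\gamma\wedge p\wedge r$, a model of $\gamma\wedge\neg p\wedge\neg r$, and abstention on all issues. Profiles built from these realize every tally with identical votes on $p$ and $r$, so $f_p=f_r$. On a linked agenda all $f_p$ therefore coincide, and the quotas of any one issue serve for all.

*Claim 3.* If $q_{\mathbf 1}=q_{\mathbf 0}$, then (U) holds by Definition 1. Conversely, by the proof of Claim 1 every quota rule is represented by the quotas (1), and under (U) the two sets in (1) are equal.

*Claim 4.* Majority is the uniform symmetric quota rule with quota $\frac12+\frac1{2n}$, because a strict majority of $t\le n$ votes has share at least $\frac12+\frac1{2t}$. So it belongs to the first class, which is contained in the second by the left-to-right directions of Claims 1 and 3.

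Let $F$ be in the second class. If $f_p(a,b)=\mathbf 1$ with $a\le b$, then $f_p(b,a)=\mathbf 1$ by (M) and $f_p(b,a)=\mathbf 0$ by (U), which is impossible. So $F$ accepts only when $a>b$ and, by (U), rejects only when $b>a$. On every profile and issue, $F$ thus either agrees with majority or abstains. Hence $u(F)(p)\ge u(\mathsf{maj})(p)$ for all $p$, with equality for all $p$ iff $F=\mathsf{maj}$. ∎
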